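\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Bo}{\mathbb{B}}

\begin{document}
\title{On the growth rate and the regularity of polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Hieu's theorems on optimization problems with a polynomial objective. They rest on one observation: a problem is regular exactly when the growth rate of its objective on the constraint set is nonzero. The Frank--Wolfe type theorem follows at once. We also prove the Eaves type theorem, the local upper-H\"older stability of the solution map, and the genericity of regularity, each under weaker assumptions than the original. In particular, regularity is an open and dense property for every closed constraint set, and the proof needs neither optimality conditions nor Sard's theorem.
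\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be nonempty and closed, and let $f$ be a real polynomial of degree $d\geq2$. We write $\OP(K,f)$ for the problem
\[
{\rm minimize}\ \ f(x)\ \ {\rm subject\ to}\ \ x\in K,
\]
and $\Sol(K,f)$ for its set of minimizers. Replacing $K$ by its asymptotic cone $K_\infty$ and $f$ by its leading form $f_d$ gives a homogeneous problem. Following Hieu \cite{Hieu}, we call $\OP(K,f)$ \emph{regular} if $\Sol(K_\infty,f_d)$ is bounded (possibly empty). The paper \cite{Hieu} has four theorems. We take the first, of Frank--Wolfe type, as its main theorem, and we prove the other three as well.

The basic technique of \cite{Hieu} is to normalize an unbounded sequence and pass to the limit, and this is done anew for each existence or boundedness claim. Here it is done once, to compute the \emph{growth rate}
\[
\mu(f)=\liminf_{x\in K,\ \|x\|\to\infty}\frac{f(x)}{\|x\|^d}.
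\]
Lemma \ref{lm:rate} shows that $\mu(f)$ is the minimum of $f_d$ over the unit vectors of $K_\infty$, so that regularity means $\mu(f)\neq0$. The formula is the degree-$d$ analogue of a standard one for horizon functions \cite[Theorem 3.26]{RW}. Positivity of the leading form on the sphere is also a familiar test for coercivity and for stable boundedness from below \cite{JLL,Marshall}.

The classical theorem of Frank and Wolfe \cite{FW} says that a quadratic function with a finite infimum on a polyhedron attains it; see \cite{BK,LLP} for extensions to convex polynomial constraints. Hieu \cite[Theorem 3.1]{Hieu} obtained attainment for all regular problems. His proof, like that of the vector version of Liu, Hu and Fang \cite{LHF}, has two limit arguments. One gives $f_d\geq0$ on $K_\infty$, and the other excludes an unbounded sublevel set. The formula for $\mu$ replaces both, and what is left is that a nonzero, nonnegative number is positive. The original proof is already short, so the saving here is modest; it is much larger for the other theorems.

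For non-regular pseudoconvex problems, \cite[Theorem 3.2]{Hieu} gives a criterion in the spirit of Eaves \cite{Eaves}. It is proved with truncated problems and the pseudomonotonicity of the gradient. We only intersect a chain of compact sets, and quasiconvexity suffices. The idea of a recession direction common to all sublevel sets comes from convex analysis \cite[Section 27]{Rock}; for quasiconvex functions see \cite{FFV,HLM}.

Stability for compact semi-algebraic $K$ was studied by G.~M. Lee and Pham \cite{LP16}. For convex $K$ given by polynomials, \cite[Theorem 4.1]{Hieu} derives a H\"older estimate from the error bound in \cite{LMP}. We use neither convexity nor an error bound. The one substantial result that we quote is the Tarski--Seidenberg theorem, and it is used only for this estimate. The principle that semicontinuity improves to H\"older continuity in the semi-algebraic setting is known; see \cite[Theorem 4.2]{HieuVI} and \cite{LP20}.

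Finally, \cite[Theorem 5.1]{Hieu} shows that regularity is generic when $K$ is defined by convex polynomial inequalities and $K_\infty=\{x:Ax\geq0\}$ with $A$ of full rank. That proof uses the Karush--Kuhn--Tucker systems on the faces of $K_\infty$, a Jacobian computation, and Sard's theorem with parameters. Ours uses one explicit perturbation and applies to every closed $K$. Stability and genericity for vector problems are treated in \cite[Section 6]{LHF} and \cite[Section 6]{Liu}, respectively. We have not compared our arguments with those two sections, and we claim no priority for the weakened assumptions.

Section \ref{sec:pre} computes the growth rate. The two existence theorems are in Section \ref{sec:exist}, stability is in Section \ref{sec:stab}, and genericity is in Section \ref{sec:gen}. No result of \cite{Hieu} is used in any proof.

\section{Preliminaries}\label{sec:pre}

For a nonempty closed set $M\subset\R^n$, the \emph{asymptotic cone} $M_\infty$ consists of all limits $v=\lim x^k/t_k$ with $x^k\in M$ and $t_k\to+\infty$. It is a closed cone, it grows with $M$, and it contains a unit vector exactly when $M$ is unbounded. If $M$ is convex, then
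\begin{equation}\label{eq:ray}
x+tv\in M\qquad\text{for all } x\in M,\ v\in M_\infty,\ t\geq0,
\end{equation}
because $x+tv$ is the limit of the points $(1-t/t_k)x+(t/t_k)x^k$, which lie in $M$ for large $k$.

Let $\R_d[x]$ be the space of polynomials of degree at most $d$, let $\rho$ be its dimension, and let $\|g\|$ be the Euclidean norm of the coefficient vector of $g$. We write $g_l$ for the homogeneous component of degree $l$ of $g$, which may be zero. The polynomials $g$ of degree exactly $d$ for which $\OP(K,g)$ is regular form the set $\Ri_d$. Throughout, $K$ and $f$ are as in the introduction.

Put $\Sigma:=\{v\in K_\infty:\|v\|=1\}$, a compact set, and
\[
\mu(g):=\liminf_{x\in K,\ \|x\|\to\infty}\frac{g(x)}{\|x\|^d},\qquad g\in\R_d[x].
\]
We agree that $\mu(g)=+\infty$ if $K$ is bounded, and that $\min\emptyset=+\infty$.

\begin{lemma}\label{lm:rate}
For every $g\in\R_d[x]$,
\begin{equation}\label{eq:rate}
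\mu(g)=\min_{v\in\Sigma}g_d(v).
\end{equation}
Consequently, $\OP(K,f)$ is regular if and only if $\mu(f)\neq0$.
\end{lemma}

\begin{proof}
The points of $\Sigma$ are exactly the limits $v=\lim x^k/\|x^k\|$ with $x^k\in K$ and $\|x^k\|\to\infty$, since $x^k/t_k\to v\in\Sigma$ forces $\|x^k\|/t_k\to1$. Along such a sequence,
\[
\frac{g(x^k)}{\|x^k\|^d}=\sum_{l=0}^d\|x^k\|^{l-d}\,g_l\Big(\frac{x^k}{\|x^k\|}\Big)\longrightarrow g_d(v).
\]
Every unbounded sequence in $K$ has a subsequence of this kind. So the cluster values of $g(x)/\|x\|^d$ at infinity in $K$ form the set $g_d(\Sigma)$, which proves \eqref{eq:rate}.

If $\mu(f)<0$, then $f_d$ tends to $-\infty$ along a ray of $K_\infty$, and $\Sol(K_\infty,f_d)$ is empty. If $\mu(f)\geq0$, then the minimum of $f_d$ on $K_\infty$ is $f_d(0)=0$, so
\begin{equation}\label{eq:cone}
\Sol(K_\infty,f_d)=\{v\in K_\infty:f_d(v)\leq0\}.
\end{equation}
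This cone is unbounded exactly when it meets $\Sigma$, that is, when $\mu(f)=0$.
\end{proof}

\begin{remark}\label{rk:lip}
For $\|x\|\geq1$, each of the $\rho$ monomials of degree at most $d$ is bounded in absolute value by $\|x\|^d$. Hence, for $g,h\in\R_d[x]$,
\begin{equation}\label{eq:lip}
|g(x)-h(x)|\leq\rho\,\|g-h\|\,\|x\|^d\qquad\text{whenever }\|x\|\geq1.
\end{equation}
If $K$ is unbounded, it follows that $\mu$ is finite and $|\mu(g)-\mu(h)|\leq\rho\|g-h\|$.
\end{remark}

\section{Two theorems on the existence of solutions}\label{sec:exist}

Both proofs use the theorem of Weierstrass in the following form. If the sublevel set
\[
M_y:=\{x\in K:f(x)\leq f(y)\}
\]
is bounded for some $y\in K$, then $\Sol(K,f)=\Sol(M_y,f)$ is nonempty and compact.

\subsection{The Frank--Wolfe type theorem}

\begin{theorem}[Frank--Wolfe type theorem]\label{thm:FW}
Let $\OP(K,f)$ be regular and $\inf_Kf>-\infty$. Then $\Sol(K,f)$ is nonempty and compact.
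\end{theorem}

\begin{proof}
The lower bound gives $\mu(f)\geq0$, and Lemma \ref{lm:rate} gives $\mu(f)\neq0$. Hence there is $c>0$ such that $f(x)\geq c\|x\|^d$ for all $x\in K$ of large norm, and every $M_y$ is bounded.
\end{proof}

\begin{example}
Take $f=x_2^3-x_1x_2$ and $K=\{x\in\R^2:0\leq x_1\leq x_2\leq e^{x_1}\}$, as in \cite{Hieu}. Here $\Sigma$ is the arc of unit vectors with $0\leq v_1\leq v_2$, so $\mu(f)=\min_\Sigma v_2^3=2^{-3/2}$. The positivity of this one number shows both that the problem is regular and that $f$ is bounded from below on $K$.
\end{example}

\subsection{The Eaves type theorem}

Let $K$ be convex. The polynomial $f$ is \emph{quasiconvex} on $K$ if $f(z)\leq\max\{f(x),f(y)\}$ whenever $x,y\in K$ and $z$ lies on the segment $[x,y]$. In that case all the sets $M_y$ are convex. It is \emph{pseudoconvex} on a set $U$ if, for $x,z\in U$, the inequality $\langle\nabla f(z),x-z\rangle\geq0$ implies $f(x)\geq f(z)$.

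Pseudoconvexity on a set containing $K$ implies quasiconvexity on $K$. Otherwise $f$ would have a maximizer $z$ strictly inside some segment $[x,y]\subset K$ with $f(z)>f(x)$, although $\langle\nabla f(z),x-z\rangle=0$. The next statement therefore contains \cite[Theorem 3.2]{Hieu}.

\begin{theorem}[Eaves type theorem]\label{thm:Eaves}
Let $K$ be convex, let $f$ be quasiconvex on $K$, and let $\OP(K,f)$ be non-regular. Then {\rm(a)} and {\rm(b)} are equivalent:
\begin{description}
\item[\rm(a)] for each nonzero $v\in\Sol(K_\infty,f_d)$, some $x\in K$ satisfies $\langle\nabla f(x),v\rangle>0$;
\item[\rm(b)] $\Sol(K,f)$ is nonempty and compact.
\end{description}
\end{theorem}

\begin{proof}
Suppose that (a) fails for a vector $v$. For each $x\in K$, the ray $\{x+tv:t\geq0\}$ lies in $K$ by \eqref{eq:ray}, and $f$ is nonincreasing along it. Thus $\Sol(K,f)$ is empty or contains a ray, and (b) fails.

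Suppose that (b) fails. Then all the closed convex sets $M_y$, $y\in K$, are unbounded. The sets $(M_y)_\infty\cap\Sigma$ are therefore nonempty, compact, and totally ordered by inclusion, so they have a common point $v$. By \eqref{eq:ray} applied to $M_y$,
\[
f(y+tv)\leq f(y)\qquad\text{for all }y\in K,\ t\geq0.
\]
Letting $t\downarrow0$ gives $\langle\nabla f(y),v\rangle\leq0$ for all $y\in K$. Letting $t\to+\infty$ gives $f_d(v)\leq0$, since $f_d(v)$ is the coefficient of $t^d$ on the left. As $\mu(f)=0$, formula \eqref{eq:cone} shows that $v\in\Sol(K_\infty,f_d)$. So (a) fails.
\end{proof}

\section{Stability of the solutions}\label{sec:stab}

We now vary the objective and study the map $\Sol_K:\R_d[x]\rightrightarrows\R^n$, $g\mapsto\Sol(K,g)$. The set $K$ need not be convex in this section.

\subsection{Local boundedness and upper semicontinuity}

\begin{proposition}\label{prop:usc}
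Let $\OP(K,f)$ be regular. Then:
\begin{description}
\item[\rm(a)] $\Sol_K$ is locally bounded at $f$, that is, one ball contains $\Sol(K,g)$ for all $g$ near $f$;
\item[\rm(b)] $\Sol_K$ is upper semicontinuous at $f$, that is, every open set $V\supset\Sol(K,f)$ contains $\Sol(K,g)$ for all $g$ near $f$.
\end{description}
\end{proposition}

\begin{proof}
(a) We may assume that $K$ is unbounded, so that $\mu(f)$ is finite and nonzero. If $\mu(f)<0$, then $\mu(g)<0$ for $g$ near $f$ by Remark \ref{rk:lip}. Such a $g$ is unbounded from below on $K$, and $\Sol(K,g)=\emptyset$.

If $\mu(f)=3c>0$, choose $R\geq1$ such that $f(x)\geq2c\|x\|^d$ for all $x\in K$ with $\|x\|\geq R$. By \eqref{eq:lip}, $g(x)\geq c\|x\|^d$ for these $x$ whenever $\|g-f\|\leq c/\rho$. Fix $y\in K$, and let $C>0$ bound $g(y)$ from above for all such $g$. Each $x\in\Sol(K,g)$ satisfies $g(x)\leq C$, whence $\|x\|\leq\max\{R,(C/c)^{1/d}\}$.

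(b) Otherwise there are $g^k\to f$ and $x^k\in\Sol(K,g^k)\setminus V$. By (a), a subsequence of $\{x^k\}$ converges to some $\bar x\in K\setminus V$. For each $y\in K$, the inequalities $g^k(x^k)\leq g^k(y)$ give $f(\bar x)\leq f(y)$. Hence $\bar x\in\Sol(K,f)\subset V$, a contradiction.
\end{proof}

\subsection{The upper-H\"older estimate}

A subset of $\R^N$ is \emph{semi-algebraic} if it is a finite union of sets of the form $\{p=0,\ q_1>0,\dots,q_r>0\}$, where $p$ and the $q_j$ are polynomials. The Tarski--Seidenberg theorem \cite[Proposition 2.2.4]{BCR} says that a set is semi-algebraic whenever it is defined by a finite formula built from polynomial equations and inequalities, logical connectives, and quantifiers over real variables.

The following fact in one variable is classical (compare \cite[Section 2.6]{BCR}). We include its proof.

\begin{lemma}\label{lm:power}
Let $\omega:(0,\delta)\to[0,+\infty)$ have a semi-algebraic graph, and let $\omega(t)\to0$ as $t\downarrow0$. Then there are $\ell,H>0$ such that $\omega(t)\leq\ell t^H$ for all small $t>0$.
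\end{lemma}

\begin{proof}
Write the graph as a finite union of nonempty sets $\{p=0,\ q_1>0,\dots,q_r>0\}$. A graph has no interior point, so none of the polynomials $p$ is zero. Their product $P(t,s)$ is nonzero and vanishes on the graph. After dividing $P$ by a power of $t$, we can write
\[
P(t,s)=s^mu(s)+tQ(t,s)
\]
with an integer $m\geq0$ and polynomials $u,Q$ such that $u(0)\neq0$. Since $\omega(t)\to0$, there is $C>0$ such that, for small $t>0$,
\[
\omega(t)^m=-t\,\frac{Q(t,\omega(t))}{u(\omega(t))}\leq Ct.
\]
This excludes $m=0$, and we take $H=1/m$ and $\ell=C^{1/m}$.
\end{proof}

\begin{theorem}\label{thm:Holder}
Let $K$ be semi-algebraic, for instance given by finitely many polynomial equations and non-strict inequalities. Let $\OP(K,f)$ be regular and $\Sol(K,f)\neq\emptyset$. Then there are $\ell,H,\varepsilon>0$ such that
\[
\Sol(K,g)\subset\Sol(K,f)+\ell\|g-f\|^H\Bo
\]
for every $g\in\R_d[x]$ with $\|g-f\|<\varepsilon$. Here $\Bo$ denotes the closed unit ball of $\R^n$.
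\end{theorem}

\begin{proof}
Put $S:=\Sol(K,f)$, a nonempty closed set, and
\[
\omega(t):=\sup\{\dist(x,S):x\in\Sol(K,g),\ g\in\R_d[x],\ \|g-f\|\leq t\}.
\]
Proposition \ref{prop:usc}(b), applied to the open sets $\{x:\dist(x,S)<\eta\}$ with $\eta>0$, shows that $\omega$ is finite on some interval $(0,\delta)$ and tends to $0$ as $t\downarrow0$. Moreover, $\omega(t)$ is the least $s\geq0$ such that
\[
\forall g\ \forall x\ \Big[\big(\|g-f\|^2\leq t^2\ \text{and}\ x\in\Sol(K,g)\big)\Rightarrow\exists z\in\Sol(K,f):\|x-z\|^2\leq s^2\Big].
\]
Here $g$ stands for its coefficient vector, and $x\in\Sol(K,g)$ abbreviates ``$x\in K$ and $g(x)\leq g(y)$ for all $y\in K$''. By the Tarski--Seidenberg theorem, the graph of $\omega$ is semi-algebraic. Lemma \ref{lm:power} gives $\omega(t)\leq\ell t^H$ on some interval $(0,\varepsilon)$. Taking $t=\|g-f\|$ proves the inclusion for $g\neq f$, and the case $g=f$ is trivial.
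\end{proof}

\section{Genericity of regular problems}\label{sec:gen}

In \cite{Hieu}, a set is called \emph{generic} when it contains a countable intersection of open dense sets. We show that $\Ri_d$ is itself open and dense. The perturbation below is a variant of the form $-(v_lx_l)^d$, which Hieu uses to show that $\Ri_d\neq\emptyset$ \cite[Remark 2.4]{Hieu} and, in an earlier version of his paper, to study the optimal value function \cite[Theorem 4.3]{HieuEarly}.

\begin{theorem}\label{thm:gen}
For every nonempty closed set $K\subset\R^n$, the set $\Ri_d$ is open and dense, and hence generic, in $\R_d[x]$.
\end{theorem}

\begin{proof}
If $K$ is bounded, then $\Ri_d$ is the complement of the proper subspace $\R_{d-1}[x]$. Let $K$ be unbounded. Then $\mu$ vanishes on $\R_{d-1}[x]$, so Lemma \ref{lm:rate} gives $\Ri_d=\{g:\mu(g)\neq0\}$. This set is open by Remark \ref{rk:lip}. If $\mu(g)=0$, use \eqref{eq:rate} to choose $v\in\Sigma$ with $g_d(v)=0$. For every $\varepsilon>0$, the same formula gives
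\[
\mu\big(g-\varepsilon\langle v,\cdot\rangle^d\big)\leq g_d(v)-\varepsilon<0.
\]
Thus $g$ is a limit of elements of $\Ri_d$.
\end{proof}

\begin{remark}
For unbounded $K$, the proof identifies the complement of $\Ri_d$ with the boundary of the closed convex cone
\[
\{g:\mu(g)\geq0\}=\{g:g_d\geq0\text{ on }K_\infty\}.
\]
The boundary of a convex subset of a Euclidean space has Lebesgue measure zero \cite{Lang}, so almost every objective gives a regular problem. Boundaries of cones of nonnegative polynomials are described in a similar way, and studied in depth, by Nie \cite{Nie}.
\end{remark}

\section*{Perspectives}

For unbounded $K$, Remark \ref{rk:lip} shows that regularity survives every perturbation of norm less than $|\mu(f)|/\rho$. The growth rate may therefore be useful in quantitative versions of the results above. Our proof of Theorem \ref{thm:Holder} gives no explicit exponent $H$. The statement in \cite{Hieu} gives none either, and an effective error bound such as that of \cite{LMP} remains the natural way to obtain one.

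\end{document}
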